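# A short proof of the convergence rates of finite-time Cholesky factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Manavalan and Schönlieb introduced finite-time Cholesky factorization and stated two convergence rates in its time parameter $T$. The error is exponentially small for positive definite matrices, and the reconstruction error is $O(1/T)$ for semi-definite ones. We obtain both rates from one short induction. Up to an exponentially small error, the finite-time factor is the canonical factor with each zero diagonal entry replaced by $(1+2T)^{-1/2}$. This also gives the sharp constant in the semi-definite rate, which is half the square root of the nullity.

## 1. Introduction

Every symmetric positive semi-definite matrix $A\in\mathbb R^{n\times n}$ can be written as

$$A=LL^\top$$

with $L$ lower triangular. The usual algorithm divides by the square root of each pivot, so it needs special treatment when a pivot vanishes. The finite-time method of Manavalan and Schönlieb [4] replaces the square root and its reciprocal by two functions that are finite and positive at zero. These depend on a parameter $T>0$, and the resulting factor $L_T$ is computed without pivoting.

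Two theorems in [4] describe its accuracy in exact arithmetic. Both assert that $L_T$ is well defined for all $T>0$. For $A\succ0$, [4, Theorem 2.1] bounds $\|L_T-L\|_F$ and $\|L_TL_T^\top-A\|_F$ by exponentially decaying functions of $T$. For $A\succeq0$, [4, Theorem 2.2] bounds $\|L_TL_T^\top-A\|_F$ by $\bar C/T$ for large $T$. This note proves both theorems together.

### 1.1. Previous work

The only earlier proofs we know are those in [4]. Each derives scalar error estimates, works through matrices of orders two and three, and then runs its own induction on the order. The definite case also invokes Lipschitz continuity of the Cholesky map. The semi-definite case modifies the initial condition of the algorithm. As we read it, the last step of that case shows that the off-diagonal residual is bounded, but does not establish its decay.

Several ingredients below come from [4]. Our Step 1 is a condensed form of their well-definedness argument and their bound on the rows of $L_T$. They also compute the diagonal entry produced by an exactly zero pivot. The constant that we prove to be sharp appears, for nullity ten, in the guide line of [4, Figure 2].

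We compare $L_T$ with the Cholesky factor that has a zero column at each zero pivot. This factor is well known; see Courrieu [1] and Dostál et al. [2]. Higham [3] developed the perturbation theory of semi-definite Cholesky factorization, and Wright [5] analyzed a modified Cholesky algorithm that skips small pivots. No theorem from these papers or from [4] is used in our proof.

### 1.2. Contributions

1. We prove one asymptotic formula for $L_T$ that contains both theorems of [4]. The proof rests on the observation that the algorithm never reads the diagonal of $L_T$. Only diagonal entries converge slowly, so their errors do not reach later columns.
2. We deduce that the reconstruction error is $\sqrt{n-\operatorname{rank}A}\,/(1+2T)$, up to an exponentially small term.

Section 2.1 defines the two factors, and Section 2.2 contains the theorem and its proof. Section 3 gives two examples, and Section 4 discusses the result.

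## 2. Finite-time Cholesky factorization

### 2.1. The two factors

Fix $A\succeq0$. Both factors are built one column at a time. Given the first $k-1$ columns of a lower triangular matrix $X$, form the Schur complement

$$
S_k:=A_{k:n,k:n}-X_{k:n,1:k-1}X_{k:n,1:k-1}^\top=\begin{bmatrix}\alpha&r^\top\\ r&B\end{bmatrix}. \tag{2.1}
$$

Then choose scalars $\ell,g$ and set $X_{kk}=\ell$ and $X_{k+1:n,k}=gr$. This gives $S_{k+1}=B-g^2rr^\top$.

Suppose that $S_k\succeq0$. If $\alpha=0$, then $r=0$, because the $2\times2$ principal minors are nonnegative. If $\alpha>0$, evaluating the quadratic form of $S_k$ at $(-r^\top x/\alpha,\,x)$ shows that $B-rr^\top/\alpha$ is positive semi-definite, and positive definite if $S_k$ is. Hence

$$
\text{if }\alpha g^2\le1,\text{ then }\quad S_k\succeq0\implies S_{k+1}\succeq0,\qquad S_k\succ0\implies S_{k+1}\succ0. \tag{2.2}
$$

**The canonical factor $L$.** Take $(\ell,g)=(\sqrt\alpha,1/\sqrt\alpha)$ if $\alpha>0$, and $(\ell,g)=(0,0)$ if $\alpha=0$. By (2.2), one of these cases always applies. In both, $\ell^2=\alpha$ and $\ell gr=r$, so $LL^\top=A$. For $A\succ0$ this is the usual Cholesky factor.

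Write $\alpha_k,r_k$ for the values of $\alpha,r$ at step $k$ of this construction. Let $\mu$ be the smallest positive $\alpha_k$, with $\mu=\infty$ if $A=0$. Let $P$ be the diagonal matrix with $P_{kk}=1$ if $\alpha_k=0$ and $P_{kk}=0$ otherwise. Then $LP=0$. The nonzero columns of $L$ begin in different rows and are therefore independent, so $P$ has exactly $d:=n-\operatorname{rank}A$ ones.

**The finite-time factor $L_T$.** For $T>0$, take $s=\max\{1,\alpha\}$ and define $\ell>0$ and $g$ by

$$
\frac1{\ell^2}=\frac{e^{-2\alpha T}}{s}+\int_0^{2T}e^{-\alpha t}\,dt,\qquad g=\frac{1-e^{-\ell^2T}}{\ell}. \tag{2.3}
$$

This is [4, Algorithm 2.1] with its function $\varphi_1(z)=(e^z-1)/z$ written out. The blocked version in [4] returns the same matrix in exact arithmetic. As in [4], we call $L_T$ *well defined* if all its Schur complements (2.1) are positive semi-definite, and positive definite when $A\succ0$.

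### 2.2. Dependence on $T$

**Theorem 2.1.** *Let $A\succeq0$ and $0<\eta<\mu$. The factor $L_T$ is well defined for all $T>0$. There are constants $C,C'$, depending only on $A$ and $\eta$, such that for all $T>0$,*

$$
\Bigl\|L_T-L-\frac{P}{\sqrt{1+2T}}\Bigr\|_F\le Ce^{-\eta T},\qquad
\Bigl\|L_TL_T^\top-A-\frac{P}{1+2T}\Bigr\|_F\le C'e^{-\eta T}.
$$

*Proof.* Put $M_T:=L+P/\sqrt{1+2T}$. We check that $L_T$ is well defined, compare it with $M_T$ column by column, and multiply out. The symbols $\alpha,r,s,\ell,g$ refer to step $k$ of the finite-time construction and depend on $T$.

*Step 1: Well-definedness.* For $\alpha>0$,

$$
\frac1{\ell^2}=e^{-2\alpha T}\,\frac1s+\bigl(1-e^{-2\alpha T}\bigr)\frac1\alpha \tag{2.4}
$$

is a convex combination, so $\alpha\le\ell^2\le s$. These inequalities also hold for $\alpha=0$, where $\ell^2=1/(1+2T)$. Since $0<g<1/\ell$, we get $\alpha g^2\le1$, and (2.2) shows that $L_T$ is well defined. Row $k$ of $L_T$ has squared norm $A_{kk}-\alpha+\ell^2\le A_{kk}+1$, so $L_T$ is bounded uniformly in $T$.

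*Step 2: Convergence of the columns.* Write $x\approx y$ if $x-y=O(e^{-\theta T})$ as $T\to\infty$ for every $\theta<\mu$. If $x\approx x_0$ with $x_0$ constant, then $f(x)\approx f(x_0)$ for any $f$ that is smooth near $x_0$. If $x\approx0$, then $Tx\approx0$.

We prove $L_T\approx M_T$ by induction on the columns. Suppose that this holds for the columns before $k$, which is vacuous for $k=1$. By (2.1), $\alpha$ and $r$ are polynomials in the entries of those columns that lie *strictly below the diagonal*. There $M_T$ coincides with $L$, so

$$\alpha\approx\alpha_k,\qquad r\approx r_k .$$

If $\alpha_k>0$, then $\ell^2\ge\alpha\to\alpha_k\ge\mu$, so $e^{-2\alpha T}\approx0$ and $e^{-\ell^2T}\approx0$. Now (2.4) gives $\ell\approx\sqrt{\alpha_k}$, and (2.3) gives $gr\approx r_k/\sqrt{\alpha_k}$.

If $\alpha_k=0$, then $r_k=0$. Thus $\alpha\approx0$, $r\approx0$, and $s=1$ for large $T$. The exponentials in the formula (2.3) for $1/\ell^2$ lie between $e^{-2\alpha T}$ and $1$, so

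$$1\le\ell\sqrt{1+2T}\le e^{\alpha T}\approx1 .$$

Hence $\ell\approx1/\sqrt{1+2T}$ and $\|gr\|\le\|r\|/\ell\le\sqrt{1+2T}\,\|r\|\approx0$.

In both cases column $k$ of $L_T$ is $\approx$ column $k$ of $M_T$, which completes the induction.

*Step 3: The two bounds.* Step 2 gives the first bound for large $T$. Since $L_T$ and $M_T$ are bounded, it holds for all $T>0$ after enlarging $C$. Since $LP=0$, we have $M_TM_T^\top=A+P/(1+2T)$. The second bound now follows from

$$L_TL_T^\top-M_TM_T^\top=(L_T-M_T)L_T^\top+M_T(L_T-M_T)^\top. \qquad\square$$

The two theorems of [4] follow at once, in the same order.

**Corollary 2.2 (Positive definite matrices).** *Let $A\succ0$ and $0<\eta<\min_kL_{kk}^2$. Then $L_T$ is well defined, and for all $T>0$,*

$$\|L_T-L\|_F\le Ce^{-\eta T},\qquad\|L_TL_T^\top-A\|_F\le C'e^{-\eta T}.$$

*Proof.* Here $P=0$. $\square$

**Corollary 2.3 (Positive semi-definite matrices).** *Let $A\succeq0$ have nullity $d$, and let $0<\eta<\mu$. Then $L_T$ is well defined for all $T>0$, and*

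$$\|A-L_TL_T^\top\|_F=\frac{\sqrt d}{1+2T}+O(e^{-\eta T}). \tag{2.5}$$

*In particular, for every $\bar C>\sqrt d/2$ there is a $T_0$, depending on $A$ and $\bar C$, such that*

$$\|A-L_TL_T^\top\|_F\le\bar C\,T^{-1},\qquad T\ge T_0 .$$

*No $\bar C<\sqrt d/2$ has this property.*

*Proof.* Apply the triangle inequality to the second bound of Theorem 2.1, using $\|P\|_F=\sqrt d$. $\square$

Thus the single constant $\bar C=\sqrt n$ serves for all matrices of order $n$.

**Remark 2.4 (The exponent).** For $A\succ0$ one may also take $\eta=\mu$. Run Step 2 with $\approx$ meaning a difference of $O(e^{-\mu T})$. Only the first case occurs, and there $T(\alpha-\alpha_k)\to0$, so $e^{-\alpha T}=O(e^{-\mu T})$.

**Remark 2.5 (Other initial conditions).** In the notation of [4], $s=l_0^2$. Besides the choice in Algorithm 2.1, that paper mentions $l_0=\max\{1,\alpha^2\}$ and a running maximum of $1$ and the pivots. Since $0\le\alpha\le A_{kk}$, these choices satisfy $\max\{1,\alpha\}\le s\le\bar s$ for some $\bar s$ independent of $T$. Our proof covers every such choice. The row bound becomes $A_{kk}+\bar s$, and at each zero pivot $1+2T$ becomes $s^{-1}+2T$. Both corollaries remain valid, with the right side of (2.5) replaced by $\sqrt d/(2T)+O(T^{-2})$.

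## 3. Examples

We first compare (2.5) with the data plotted in [4, Figure 2], for a Matérn matrix of order $64$ and nullity $10$. The table shows relative errors. The value of $\|A\|_F$ is recovered from the guide line of that figure, and the last column contains its values for the unblocked algorithm. No new experiment was run.

| $T$ | Guide line in [4] | Main term of (2.5) | Error reported in [4] |
|---|---|---|---|
| $10$ | $8.799078\times10^{-3}$ | $8.380074\times10^{-3}$ | $1.364656\times10^{-2}$ |
| $10^2$ | $8.799078\times10^{-4}$ | $8.755302\times10^{-4}$ | $8.755302\times10^{-4}$ |
| $10^3$ | $8.799078\times10^{-5}$ | $8.794681\times10^{-5}$ | $8.794681\times10^{-5}$ |

The exponential term is still visible at $T=10$. In the other two rows, the main term matches every digit shown.

The second example shows why $T_0$ has to depend on $A$. For $0<\delta\le1$, take

$$A=\begin{bmatrix}\delta^2&\delta\\ \delta&1\end{bmatrix},\qquad T=\delta^{-2}.$$

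At the first step, (2.4) gives $\ell^{-2}\ge(1-e^{-2})T>T/2$. The off-diagonal entry of $A-L_TL_T^\top$ is therefore

$$\delta(1-\ell g)=\delta e^{-\ell^2T}\ge e^{-2}\,T^{-1/2}.$$

Since $\|A\|_F\le2$ and $\delta$ is arbitrary, $\bar C$ and $T_0$ cannot both be chosen from $n$ and an upper bound on $\|A\|_F$ alone.

## 4. Discussion

The two rates in [4] are the cases $P=0$ and $P\ne0$ of one formula. Every entry of $L_T$ converges exponentially, except for the diagonal entries at zero pivots, and these alone produce the $1/T$ term. In particular, $L_T$ converges to a definite factor even when $A$ is singular, namely the canonical factor with zero columns.

The analysis concerns a fixed matrix in exact arithmetic. Backward stability in floating point, raised as an open problem in [4], is not addressed here.

## Use of AI

This note was written by an AI system.
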